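# EXACT KULLBACK–LEIBLER CONSTANTS FOR LOG-DENSITY DECONVOLUTION WITH PIECEWISE SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]$ is estimated from data contaminated by noise of known law. Its logarithm lies in a periodic Besov ball with $s>1/p$, in the critical or sparse zone, with a restriction on $q$ that allows $q=p$. We determine the upper limit of the normalized minimax Kullback–Leibler risk when the noise has finitely many dominant power singularities, an interval as support, and regular tails. Laplace, gamma, uniform and triangular noise are covered, so the characteristic function may vanish. The upper limit is a limit in the critical zone if the singular points have rational differences. The constant solves a variational problem over perturbations located at several distant points, whose effects on the data partly cancel. It is attained by a positive wavelet estimator that uses the value of $s-1/p$. A fully adaptive version attains the same rate under a weaker condition on the noise.

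*Keywords:* Deconvolution, Wavelet thresholding, Exact minimax constant, Fisher information, Kullback–Leibler divergence, Besov space

*AMS classifications:* Primary 62G07; secondary 62C20, 42C40

## 1 Introduction

We observe $Y_i=X_i+\epsilon_i$, $i=1,\dots,n$, where all the $X_i$ and $\epsilon_i$ are independent. The $X_i$ have an unknown density $f$ on $[0,1]$. The $\epsilon_i$ have a known density $f^\epsilon$ on $\mathbb R$, with characteristic function $\varphi(\xi)=\mathbb Ee^{-2\pi\mathrm i\xi\epsilon_1}$. The loss of a density estimator $\hat f$ is $\Delta(f;\hat f)=\int_0^1f\log(f/\hat f)$.

Rates for deconvolution go back to Fan (1991), among others. Wavelet methods were developed by Pensky and Vidakovic (1999), Fan and Koo (2002) and Johnstone, Kerkyacharian, Picard and Raimondo (2004). The loss $\Delta$ was treated by Bigot and Van Bellegem (2006, Theorem 4.2). They suppose that $\varphi(\ell)$ is nonzero and of order $|\ell|^{-\nu}$ on the integers, and that $\log f$ lies in a ball of $B^s_{p,p}$ with
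$$1/p=1/2+s/(2\nu+1),\qquad \nu>1/2,\qquad s>\nu+1/2. \tag{1.1}$$
They bound the risk of an adaptive estimator by an unspecified multiple of $(\log n/n)^{2s/(2s+2\nu+1)}$. For the analogous Gaussian sequence model, Johnstone and Paul (2014) obtained the exact order of the quadratic minimax risk, adaptively.

This paper finds the best constant in the Kullback–Leibler bound and allows $\varphi$ to vanish. Two conditions on the noise are used, both with an arbitrary $\nu>0$. A set $E\subset\mathbb R$ is called *thick* if $\inf_t|E\cap[t,t+L]|>0$ for some $L$.

**Assumption 1.1** *For some $c>0$, the bound $|\varphi(\xi)|\ge c(1+|\xi|)^{-\nu}$ holds either on the integers or on a thick set.*

**Assumption 1.2**

*(a) There are reals $b_1<\dots<b_d$, $d\ge1$, and nonzero complex numbers $a_1,\dots,a_d$ such that*
$$\xi^\nu\varphi(\xi)-\sum_{r=1}^da_re^{-2\pi\mathrm ib_r\xi}\to0\qquad(\xi\to+\infty).$$

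*(b) The support of the noise is an interval containing the $b_r$. Its endpoints $y_-<y_+$ may be infinite.*

*(c) For some integer $N>\nu$ and some $y_0$, the density $f^\epsilon$ is $C^N$ on $\{|y|>y_0\}$ and $\int_{|y|>y_0}(\partial^Nf^\epsilon)^2/f^\epsilon<\infty$, where $0/0=0$.*

Assumption 1.1 is weaker than the condition of Bigot and Van Bellegem, and it suffices for the adaptive rate (Theorem 4.1). The exact constant (Theorem 4.2), which is our main result, requires the stronger Assumption 1.2. The latter holds for Laplace, gamma, beta, uniform and triangular laws. Both theorems apply to all the classes (1.1).

The constant does not come from a local calculation. A narrow perturbation of $f$ at $x$ shows up in the law of $Y$ at each point $x+b_r$. Perturbations at $x$ and $x+b_r-b_{r'}$ can therefore mask each other. For uniform noise of small width, this effect changes the constant by an arbitrarily large factor (Section 6).

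The closest work on constants concerns other models. For orthogonal Gaussian noise, the link between sparse minimax problems and deterministic extremal problems is due to Donoho and Johnstone (1994), Donoho (1994) and Donoho, Johnstone, Kerkyacharian and Picard (1997). Butucea and Tsybakov (2008) give sharp quadratic results for supersmooth noise. Wager (2015) studies local Kullback–Leibler efficiency under Gaussian noise. Zeros of $\varphi$ are treated, for other losses, by Groeneboom and Jongbloed (2003) and Belomestny and Goldenshluger (2021).

Several tools are also borrowed. Thresholding with the help of neighbouring coefficients follows Cai and Silverman (2001). Splitting a sparse signal along the graph of a Gram matrix follows Jin, Zhang and Zhang (2014). The duality between information and unbiased estimation is classical (van der Vaart, 1991). Lemma A.2 is a wavelet form of the paralinearization of Bony (1981), and the change of measure in Section 5.3 is of the type used by Brown and Low (1996).

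Section 2 introduces the classes and the information. Section 3 defines the estimators and Section 4 states the results, which are proved in Section 5. Examples follow in Section 6, and the deterministic lemmas are in the appendix.

## 2 Meyer wavelets and Fisher information

Fix a Meyer wavelet $\psi$ whose Fourier transform is $C^\infty$ and supported in $1/3\le|\xi|\le4/3$ (Meyer, 1992). For an index $\lambda=(j,k)$ with $j\ge0$ and $k\in\mathbb Z$, put $|\lambda|=j$, $x_\lambda=k2^{-j}$ and $\psi_\lambda=2^{j/2}\psi(2^j\cdot-k)$. Let $\Lambda=\{\lambda:0\le x_\lambda<1\}$. The constant $1$ and the periodizations $\psi_\lambda^\circ$, $\lambda\in\Lambda$, form an orthonormal basis of $L^2[0,1]$. We write $g_\lambda=\int_0^1g\psi^\circ_\lambda$, and $P_J$ for the projection on the constant and the levels below $J$.

Let $s'=s-1/p$ and $\sigma=s'+1/2$. For a sequence, or for a function with these coefficients, set
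$$\|g\|^q=\sum_{j\ge0}2^{j\sigma q}\Big(\sum_{|\lambda|=j}|g_\lambda|^p\Big)^{q/p}.$$
The power $\|\cdot\|^{\min(1,p,q)}$ is subadditive. Let $F=F^s_{p,q}(M)$, $M>0$, be the set of densities with $\|\log f\|\le M$. We always assume
$$s>1/p,\qquad 0<p,q\le\theta:=\frac{2\nu}{\sigma+\nu}, \tag{2.1}$$
and we put
$$\kappa=\frac{\theta}{4\nu},\qquad r_n=\Big(\frac{\log n}n\Big)^{1-\theta/2}.$$
Then $\sigma\theta=\nu(2-\theta)$, $2\sigma\kappa=1-\theta/2$ and $\kappa<1/(2\nu+1)$.

The critical case $p=\theta$ is the equation in (1.1). There $1-\theta/2=2s/(2s+2\nu+1)$, and $s>1/p$ means $s>(2\nu+1)/(4\nu)$. Hence (1.1) with $q=p$ implies (2.1). The case $p<\theta$ is the sparse zone.

Let $g_Q$ be the restriction of a sequence to $Q$. Since $p,q\le\theta$, Minkowski's inequality gives, for disjoint sets $Q$,
$$\sum_Q\|g_Q\|^\theta\le\|g\|^\theta. \tag{2.2}$$
Applying this to singletons yields
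$$\sum_\lambda g_\lambda^2\,\mathbb 1\{|g_\lambda|\le t2^{\nu|\lambda|}\}\le t^{2-\theta}\|g\|^\theta. \tag{2.3}$$

Below, constants and $o(1)$ terms are uniform over $F$, and $|c|$ is the Euclidean norm of a vector. We write $H^{\pm\nu}$ for the Sobolev spaces on $\mathbb R$, and $\|u\|_{-\nu}^2=\int|\xi|^{-2\nu}|\hat u(\xi)|^2d\xi$. By Lemmas A.1 and A.2, the quantities $\|f\|_\infty$, $\|1/f\|_\infty$ and $\|f\|$ are bounded on $F$.

Extend functions on $[0,1]$ by zero, and put $Tv=f^\epsilon\star v$ and $h_f=Tf$. For a density $f$ bounded above and away from zero on $[0,1]$, and a finitely supported vector $c$ on $\Lambda$, define
$$I_f(v)=\int_{\mathbb R}\frac{(Tv)^2}{h_f},\qquad V_f(c)=\sup\Big\{\Big(\sum_\mu c_\mu2^{-\nu|\mu|}v_\mu\Big)^2:\ v\in L^2[0,1],\ I_f(v)\le1\Big\}.$$
The Cauchy–Schwarz inequality gives $I_f(v)\le\int v^2/f$. If $f\le Af_1$, then $h_f\le Ah_{f_1}$ and $V_f\le AV_{f_1}$.

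**Lemma 2.1** *Under Assumption 1.1, $V_f(c)\le C\|f\|_\infty|c|^2$. In the case of a thick set, moreover, $\|v\|^2_{H^{-\nu}}\le C\|f\|_\infty I_f(v)$ for $v\in L^2[0,1]$. Assumption 1.2(a) implies that case.*

PROOF: Let $g=\sum c_\mu2^{-\nu|\mu|}\psi_\mu^\circ$. Its periodic Sobolev norm of order $\nu$ is at most $C|c|$.

In the integer case, let $\zeta$ be the periodic function with Fourier coefficients $\hat g(\ell)/\overline{\varphi(\ell)}$. Then $\int\zeta\,Tv=\int_0^1gv$ and $\int\zeta^2h_f\le\|f\|_\infty\int_0^1\zeta^2\le C\|f\|_\infty|c|^2$. The Cauchy–Schwarz inequality concludes.

For a thick set $E$, the Logvinenko–Sereda theorem states that $\int|\Phi|^2\le C\int_E|\Phi|^2$ for all $\Phi\in L^2$ with spectrum in a fixed bounded interval (see Kovrijkine, 2001). Let $w$ be the convolution of $(1+|\xi|)^{-\nu}$ with a band-limited Schwartz probability density. Then $w\asymp(1+|\xi|)^{-\nu}$, and the theorem applies to $w\hat v$. Thus $\|v\|^2_{H^{-\nu}}\le C\|Tv\|_2^2\le C\|f\|_\infty I_f(v)$. To bound $V_f$, pair $v$ with $\chi g$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$.

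Finally, the exponential sum in Assumption 1.2(a) is bounded. Its mean square over $[t,t+L]$ tends to $\sum|a_r|^2$ as $L\to\infty$, uniformly in $t$. It is therefore bounded away from zero on a thick set, which remains thick when a bounded interval is removed. □

By Lemma 2.1 and the Riesz theorem, the closure of $\{Tv/h_f\}$ in $L^2(h_f)$ contains unique functions $\zeta^f_\mu$ such that, for all $v\in L^2[0,1]$ and all $c$,
$$\int\zeta_\mu^f\,Tv=2^{-\nu|\mu|}v_\mu,\qquad\int\Big(\sum_\mu c_\mu\zeta^f_\mu\Big)^2h_f=V_f(c). \tag{2.4}$$
They give unbiased estimators of the wavelet coefficients without division by $\varphi$.

## 3 Estimation by thresholding on a graph

Let $R=\lceil\log\log\log n\rceil$, $j_0=\lceil\log\log n\rceil$ and $\tau=(\log n)^{1/4}$. Let $j_1$ be the largest integer with $2^{j_1(2\nu+1)}\le n/\log^2n$.

### 3.1 Neighbourhoods

Two indices are adjacent in the graph $\mathcal G_D$ if their levels differ by at most $2$ and, for some $r,r'$,
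$$|x_\lambda-x_\mu+b_r-b_{r'}|\le D2^{-\min(|\lambda|,|\mu|)}.$$
If only Assumption 1.1 is available, take $d=1$. The degrees are at most $CD$.

For $\lambda\in\Lambda$, let $B(\lambda)$ be the set of $\mu\in\Lambda$ within distance $R$ of $\lambda$ in $\mathcal G_R$. Call $\lambda$ *marginal* if some index $\mu$ within that distance, in $\Lambda$ or not, satisfies $\operatorname{dist}(x_\mu,\{0,1\})\le R2^{-|\mu|}$. Call it *regular* otherwise. Both the size of $B(\lambda)$ and the number of marginal indices at each level are at most $(\log n)^{o(1)}$.

### 3.2 The estimators

The first $n_1=\lceil n/\log n\rceil$ observations provide a pilot. For $2^{|\mu|}\le n^{1/(8\nu+4)}$, average $2^{\nu|\mu|}\zeta^1_\mu\mathbb 1\{|\zeta_\mu^1|\le n^{1/4}\}$ over them, and round to a multiple of $1/n$. The rounding avoids questions of measurability. Let $\check f$ be $1$ plus the wavelet sum with these coefficients if this function is positive, and let $\check f=1$ otherwise.

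For $|\lambda|\le j_1$, let $\zeta=(\zeta^{\check f}_\mu)_{\mu\in B(\lambda)}$ and $\bar\zeta=\zeta\,\mathbb 1\{|\zeta|\le\sqrt n/\log^2n\}$. Define the vector
$$\hat z^\lambda=\sqrt n\Big\{\frac1{n-n_1}\sum_{i>n_1}\bar\zeta(Y_i)+\int(\zeta-\bar\zeta)h_{\check f}\Big\}.$$
Let $\Sigma_\lambda$ be the matrix of the quadratic form $V_{\check f}(c)+|c|^2/R$ on $B(\lambda)$, and put $|z|_\lambda=(z^\top\Sigma_\lambda^{-1}z)^{1/2}$.

For a parameter $\gamma\ge0$, the thresholds are
$$t_\lambda=\sqrt{2\log_+(w_\lambda4^{\nu|\lambda|}n^{-\gamma})}+2\tau,$$
where $w_\lambda=2^{|\lambda|}$ for regular and $w_\lambda=1$ for marginal indices. An index with $|\lambda|\le j_1$ is *kept* if $|\lambda|<j_0$ or $|\hat z^\lambda|_\lambda>t_\lambda$. Set
$$\tilde f=1+\sum_{\lambda\text{ kept}}n^{-1/2}2^{\nu|\lambda|}\hat z^\lambda_\lambda\,\psi^\circ_\lambda.$$
The estimator $\hat f_\gamma$ equals $\tilde f$ if $\min\tilde f\ge1/n$, and $1$ otherwise. It is always a positive density.

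## 4 Asymptotic optimality of the estimators

### 4.1 The adaptive rate

**Theorem 4.1** *Under Assumption 1.1 and (2.1),*
$$\sup_{f\in F}\mathbb E\Delta(f;\hat f_0)=O(r_n).$$
*The estimator $\hat f_0$ does not depend on $s,p,q$ or $M$.*

### 4.2 The exact constant

Suppose that Assumption 1.2 holds. Let $A_r$ be the Fourier multiplier equal to $a_r\xi^{-\nu}$ for $\xi>0$ and to $\bar a_r|\xi|^{-\nu}$ for $\xi<0$. Let $\mathcal B$ be the additive group generated by the differences $b_r-b_{r'}$.

A *comb* is a finite family of *teeth* $(x_m,\omega_m,u_m)$ with the following properties.

- The sites $x_m\in(0,1)$ are distinct, and their differences lie in $\mathcal B$.
- The $u_m$ are finite linear combinations of the $\psi_\lambda$, and are not all zero.
- The offsets $\omega_m$ are real. Along some sequence of levels $j\to\infty$, called *admissible*, $2^j(x_m-x_{m'})+\omega_m-\omega_{m'}\to0$ modulo $1$ for all $m,m'$.

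The offsets record how the sites sit relative to the dyadic grid. They may be taken to be zero if $\mathcal B$ consists of dyadic rationals.

The *echo* of the comb at a point $y$ is
$$e_y=\sum_{m,r:\ x_m+b_r=y}A_ru_m(\cdot-\omega_m).$$
Its loss, size and information at $f$ are
$$\mathcal L=\sum_m\frac{\|u_m\|_2^2}{f(x_m)},\qquad\mathcal N^q=\sum_j2^{j\sigma q}\Big(\sum_m\sum_{|\lambda|=j}\Big|\frac{\langle u_m,\psi_\lambda\rangle}{f(x_m)}\Big|^p\Big)^{q/p},\qquad\mathcal J=\sum_y\frac{\|e_y\|_2^2}{h_f(y)}.$$
The last sum runs over the distinct points $x_m+b_r$. These lie in $(y_-,y_++1)$, where $h_f>0$. Put
$$G(f)=\sup_{\text{combs}}\frac{\mathcal L}{\mathcal N^\theta\mathcal J^{1-\theta/2}},\qquad C_*=\frac{(2\kappa)^{1-\theta/2}}2\,\sup_{f\in F}\big(M^q-\|\log f\|^q\big)^{\theta/q}G(f).$$
Let $\mathcal R_n=\inf_{\hat f}\sup_{f\in F}\mathbb E\Delta(f;\hat f)$, where the infimum is over all density estimators.

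**Theorem 4.2** *Under Assumption 1.2 and (2.1), we have $0<C_*<\infty$, $\liminf\mathcal R_n/r_n>0$, and*
$$\limsup_{n\to\infty}\frac{\mathcal R_n}{r_n}=\limsup_{n\to\infty}\frac1{r_n}\sup_{f\in F}\mathbb E\Delta(f;\hat f_{\theta/2})=C_*.$$
*If $p=\theta$, as in (1.1), and all the $b_r-b_{r'}$ are rational, then both upper limits are limits. This includes the case $p=\theta$, $d=1$.*

The estimator $\hat f_{\theta/2}$ depends on the class only through $s-1/p$. Some such dependence is unavoidable.

**Proposition 4.3** *Under Assumption 1.2, suppose that $\hat f$ has maximal risk $O(r_n)$ on every class satisfying (2.1). Then, on each such class,*
$$\limsup_{n\to\infty}r_n^{-1}\sup_{f\in F}\mathbb E\Delta(f;\hat f)\ge(2\nu+1)^{1-\theta/2}C_*.$$

**Remark 4.1** The value of $C_*$ refers to the wavelet norm fixed in Section 2. We do not prove that the factor in Proposition 4.3 is attained, and we do not treat the dense zone $p>\theta$.

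## 5 Proof of the theorems

We first show that, to leading order, the risk comes only from coefficients whose whole neighbourhood is too weak to be detected. Lemma A.5 groups these coefficients into combs. The lower bound hides copies of a comb at unknown positions.

### 5.1 Proof of Theorem 4.1

We work with any $0\le\gamma\le\theta/2$.

*The pilot.* Since $\mathbb E\zeta^1_\mu(Y_1)^2\le C$, truncating $\zeta_\mu^1$ changes its mean by at most $Cn^{-1/4}$. By Bernstein's inequality, with probability at least $1-n^{-3}$, every pilot coefficient has error at most $C2^{\nu|\mu|}n^{-1/4}$. These errors contribute $O(n^{-1/8})$ in uniform norm. With Lemma A.1 we obtain
$$\|\check f/f-1\|_\infty\le n^{-c_0}$$
for some $c_0>0$. We condition on such a pilot from now on. Events of probability $O(n^{-2})$ are negligible, because $\Delta(f;\hat f_\gamma)\le C\log n$ always.

*Deviations.* Put
$$z_\mu=\sqrt n\,2^{-\nu|\mu|}f_\mu,\qquad S_\lambda=|z_{B(\lambda)}|_\lambda,\qquad E_\lambda=|\hat z^\lambda-z_{B(\lambda)}|_\lambda.$$
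The eigenvalues of $\Sigma_\lambda$ lie in $[1/R,C]$. By (2.4), the bias of $\hat z^\lambda$ is $\sqrt n\int(\zeta-\bar\zeta)(h_{\check f}-h_f)$. Its length is at most $Cn^{-c_0}\log^2n\int|\zeta|^2h_{\check f}\le n^{-c_0/2}$. In particular, $\mathbb E(\hat z^\lambda_\lambda-z_\lambda)^2\le C$.

If $c^\top\Sigma_\lambda c=1$, the centred variable $c^\top(\hat z^\lambda-\mathbb E\hat z^\lambda)$ has variance at most $1+C/\log n$. It is a sum of independent terms bounded by $C\sqrt R/\log^2n$. By Bernstein's inequality, it exceeds $x$ with probability at most $Ce^{-x^2/2}$ when $0\le x\le4\sqrt{\log n}$. These vectors $c$ have a $(1/\log n)$-net, in the norm given by $\Sigma_\lambda$, of size at most $(3\log n)^{\#B(\lambda)}=\exp\{(\log n)^{o(1)}\}$. Hence, for large $n$,
$$\mathbb P(E_\lambda>x)\le\exp(-x^2/2+\tau),\qquad0\le x\le4\sqrt{\log n}. \tag{5.1}$$

*Reduction to a quadratic loss.* The event $\mathcal A=\{\max_\lambda E_\lambda\le4\sqrt{\log n}\}$ has probability at least $1-n^{-2}$. Let $e=\tilde f-f$. On $\mathcal A$, whether $\lambda$ is kept or not,
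$$|e_\lambda|\le C2^{\nu|\lambda|}\sqrt{\log n/n},\qquad|\lambda|\le j_1. \tag{5.2}$$
Thus $\|e\|_\infty\le C(\log n)^{-1/2}+C2^{-j_1s'}\to0$. It follows that $\hat f_\gamma=\tilde f$ and $\Delta(f;\hat f_\gamma)=(\frac12+o(1))\int e^2/f$ on $\mathcal A$. The levels below $j_0$ contribute $n^{-1+o(1)}$. By Lemma A.1(b), on $\mathcal A$,
$$\Delta(f;\hat f_\gamma)\le\Big(\frac12+o(1)\Big)\sum_{|\lambda|\ge j_0}\frac{e_\lambda^2}{f(x_\lambda)}+n^{-1+o(1)}.$$

Each of the following four groups of indices contributes $o(r_n)$ to the expectation of this sum over $\mathcal A$.

1. *Kept, with $S_\lambda\le1$.* Here $E_\lambda>t_\lambda-\tau$. By (5.1), this has probability at most $n^\gamma w_\lambda^{-1}4^{-\nu|\lambda|}e^{-\tau^2/3}$. By (5.2), the total is at most $Cn^{\gamma-1}(\log n)^3e^{-\tau^2/3}$.

2. *Kept, with $S_\lambda>1$.* Each index costs at most $C4^{\nu|\lambda|}/n$. Some $\mu\in B(\lambda)$ has $|z_\mu|\ge(R\,\#B(\lambda))^{-1/2}$, and its level is within $2R$ of $|\lambda|$. Each $\mu$ lies in at most $(\log n)^{o(1)}$ neighbourhoods. By (2.2), the total is at most
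$$\frac{(\log n)^{o(1)}}n\sum_\mu4^{\nu|\mu|}|z_\mu|^\theta\le(\log n)^{o(1)}n^{\theta/2-1}\|f\|^\theta.$$

3. *Not kept, with $2^{|\lambda|}>n^\kappa$.* This includes all levels above $j_1$. The total is at most $Cn^{-2\sigma\kappa}=Cn^{\theta/2-1}$.

4. *Not kept, with $2^{|\lambda|}\le n^\kappa$ and $S_\lambda>t_\lambda+\tau$.* Here $E_\lambda>\tau$. By (5.1), (5.2) and (2.3), the total is at most $Cr_ne^{-\tau^2/3}$.

All remaining indices are not kept and belong to
$$U=\{\lambda:\ |\lambda|\ge j_0,\ 2^{|\lambda|}\le n^\kappa,\ S_\lambda\le t_\lambda+\tau\}.$$
Therefore
$$\mathbb E[\Delta(f;\hat f_\gamma)\mid\check f]\le\Big(\frac12+o(1)\Big)\sum_{\lambda\in U}\frac{f_\lambda^2}{f(x_\lambda)}+o(r_n). \tag{5.3}$$
On $U$ we have $|z_\lambda|\le CS_\lambda\le C\sqrt{\log n}$, so (2.3) bounds the sum by $Cr_n$. □

### 5.2 Proof of the upper bound in Theorem 4.2

Lemma A.4 gives $0<C_*<\infty$. Take $\gamma=\theta/2=2\nu\kappa$.

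A marginal $\lambda\in U$ has $t_\lambda=2\tau$ and hence $|z_\lambda|\le C\tau$. By (2.3), these indices contribute $o(r_n)$ to (5.3).

A regular $\lambda\in U$ has $S_\lambda^2\le(2\kappa+o(1))\log n$. Since $V_{\check f}\le(1+o(1))V_f$, Lemma A.5 applies with $t^2=(2\kappa+o(1))\log n$. The sum in (5.3) is thus at most
$$(G(f)+o(1))(2\kappa)^{1-\theta/2}\,r_n\,\big\|(f_\mu/f(x_\mu))_{|\mu|\ge J}\big\|^\theta+o(r_n),\qquad J=j_0-2R\to\infty.$$
By Lemma A.2 with $\Phi=\exp$, the last norm is at most $(M^q-\|P_J\log f\|^q)^{1/q}+o(1)$.

The functions $f\mapsto(M^q-\|P_J\log f\|^q)^{\theta/q}G(f)$ are continuous on the compact set $F$ and decrease with $J$. Their maxima therefore converge to the supremum of their limit. This gives the upper bound $C_*$. □

### 5.3 Proof of the lower bounds and of Proposition 4.3

For Theorem 4.2, put $\gamma=\theta/2$. By Theorem 4.1 we need only consider estimators $\hat f$ with maximal risk $O(r_n)$. For Proposition 4.3, put $\gamma=0$. In both cases let $\kappa_\gamma=\kappa+\theta/2-\gamma$, and fix $0<\kappa'<\kappa''<\kappa_\gamma$.

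*The hypotheses.* Fix $f_*\in F$ such that $\log f_*$ is a trigonometric polynomial and $\|\log f_*\|<M$. Such densities suffice for the supremum defining $C_*$. Indeed, $G$ is continuous, and truncating and renormalizing $\log f$ does not increase its norm. Fix also a comb, with $\mathcal L,\mathcal N,\mathcal J$ computed at $f_*$, and a number $0<M_1<(M^q-\|\log f_*\|^q)^{1/q}$.

For an admissible level $j$, define $A$ and $a$ by
$$nA^24^{-j\nu}\mathcal J=2\kappa'\log n,\qquad a=A2^{j\sigma}\mathcal N.$$
We use $H$ copies of the comb, choosing $(n,j,H)$ in one of three ways.

- (i) For upper limits, take $H=1$. For each admissible $j$, let $n\ge3$ be the least integer with $a\le M_1$. Then $a\to M_1$.
- (ii) For the positivity of the lower limit, take one tooth, so that all levels are admissible. Take $H=1$ and, for each $n$, the largest $j$ with $a\le M_1$.
- (iii) If $p=\theta$ and $\mathcal B\subset\mathbb Q$, the admissible levels can be taken to form an arithmetic progression. Fix a large integer $H_0$. For each $n$, take the largest admissible $j$ with $H_0a^p\le M_1^p$, and let $H=\lfloor(M_1/a)^p\rfloor$. Then $Ha^p\ge(1-1/H_0)M_1^p$.

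In every case $H$ is bounded, $H^{1/p}a\le M_1$, $2^j\asymp(n/\log n)^\kappa$ and $A^2\asymp r_n$.

Choose integers $k_m=2^j(x_m-x_1)+\omega_m-\omega_1+o(1)$. Let $l$ range over the multiples of a fixed large integer that satisfy $|2^{-j}l-x_1|\le1/j$. Let $v_l$ be the periodization, restricted to $[0,1]$, of
$$A\sum_m2^{j/2}u_m(2^jx-l-k_m).$$
The $v_l$ have integral zero and use disjoint sets of wavelets. Also $\|\sum c_lv_l\|_\infty\le C2^{-js'}$ whenever $|c_l|\le1$.

Split the values of $l$ into $H$ groups, each of size $n^{\kappa+o(1)}$. Consider the functions
$$f=f_*+\sum_lZ_lv_l,$$
where $Z_l\in\{0,1\}$ and each group contains at most one nonzero $Z_l$.

These functions belong to $F$ for large $n$. They are densities that converge uniformly to $f_*$ and have bounded norm $\|f\|$. Below any fixed level $J$, the coefficients of $\log f$ converge to those of $\log f_*$. From level $J$ on, apply Lemma A.2 with a smooth $\Phi$ that equals $\log$ on a neighbourhood of the range of $f_*$. The remainder and the coefficients of $f_*$ have norms that tend to zero with $J$. The added combs contribute a sequence of norm $H^{1/p}a+o(1)$. Letting $J\to\infty$ gives
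$$\limsup\|\log f\|^q\le\|\log f_*\|^q+M_1^q<M^q.$$

*The loss.* Define $\tilde v_l$ as $v_l$, with $u_m/f_*(x_m)$ in place of $u_m$. Put $\hat Z_l=\langle\hat f-f_*,\tilde v_l\rangle/(A^2\mathcal L)$. For $\|w\|_\infty<1$, Jensen's inequality gives
$$\Delta(f;\hat f)\ge\int f\log(1+w)-\int\hat fw.$$
Take $w=\sum c_l\tilde v_l$, where $c_l$ is $Z_l-\hat Z_l$ truncated to $[-1,1]$. Then $\|w\|_\infty\to0$ and $\langle f-\hat f,w\rangle\ge A^2\mathcal L\sum c_l^2$. Lemma A.1(b) gives $\int fw^2\le(1+o(1))A^2\mathcal L\sum c_l^2$. Hence
$$\Delta(f;\hat f)\ge\Big(\frac12-o(1)\Big)A^2\mathcal L\sum_l\min\{1,(\hat Z_l-Z_l)^2\}. \tag{5.4}$$

*The change of measure.* Fix one group and the values of $Z$ in the other groups. Let $\mathbb P_\varnothing$ be the law of the sample when the group has no active element, and $\mathbb P_l$ its law when $l$ is active.

The risk under $\mathbb P_\varnothing$ is at most $n^{\gamma-1+o(1)}$. For $\gamma=\theta/2$, this holds because the density is in $F$. For $\gamma=0$ we use choice (i), so the density is $f_*$, which belongs to classes (2.1) with arbitrarily small $\theta$. For fixed $0<\eta<1$, (5.4) then shows that the average of $\mathbb P_\varnothing(|\hat Z_l|>\eta)$ over the group is at most $n^{-\kappa_\gamma+o(1)}$.

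The likelihood ratio of one observation is $1+\rho$, with $\|\rho\|_\infty\to0$. Lemma A.3(b) gives $n\,\mathbb E_\varnothing\rho^2\le(2\kappa'+o(1))\log n$, uniformly in $l$ and in the other groups. Under $\mathbb P_l$, the log-likelihood ratio of the sample therefore has mean at most $(\kappa'+o(1))\log n$ and variance $O(\log n)$. By Chebyshev's inequality,
$$\mathbb P_l(|\hat Z_l|>\eta)\le n^{\kappa''}\mathbb P_\varnothing(|\hat Z_l|>\eta)+o(1).$$
The average of the right-hand side over the group tends to zero.

Now activate one element in each group, uniformly and independently. By (5.4), and since $\eta$ is arbitrary, the average risk is at least $(\frac12-o(1))HA^2\mathcal L$. Finally,
$$HA^2\mathcal L=\frac{\mathcal L}{\mathcal N^\theta\mathcal J^{1-\theta/2}}\;Ha^\theta\,(2\kappa')^{1-\theta/2}\,r_n.$$
Choice (ii) gives a positive lower limit. In (i) and (iii), let $\kappa'\uparrow\kappa_\gamma$ and $H_0\to\infty$, and take the supremum over $M_1$, the comb and $f_*$. Since $\kappa_{\theta/2}=\kappa$ and $\kappa_0=(2\nu+1)\kappa$, both results follow. □

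## 6 Examples

### 6.1 One singular point

If $d=1$, every comb has a single tooth, and
$$G(f)=G_0\,\max_{0\le x\le1}f(x)^{\theta-1}\Big(\frac{h_f(x+b_1)}{|a_1|^2}\Big)^{1-\theta/2}.$$
Here $G_0$ is the best constant in $\|u\|_2^2\le G_0\|u\|^\theta\|u\|_{-\nu}^{2-\theta}$ for finite wavelet sums on $\mathbb R$. Laplace noise of variance $\sigma_\epsilon^2$ has $\nu=2$, $b_1=0$ and $a_1=(2\pi^2\sigma_\epsilon^2)^{-1}$. For this noise, $\mathcal R_n\sim C_*r_n$ on every class (1.1).

### 6.2 Uniform noise

Let the noise be uniform on $[0,b]$, where $b\le1/4$ is a power of $2$, and let $p=q=\theta$. Then $\nu=1$. The function $\varphi$ vanishes at the nonzero multiples of $1/b$, so estimators that divide by its values at the integers are undefined. Theorem 4.2 gives $\mathcal R_n\sim C_*r_n$.

For teeth at $x+mb$, with $u_m=0$ for absent teeth,
$$\mathcal J=\frac1{(2\pi b)^2}\sum_m\frac{\|u_m-u_{m-1}\|_{-1}^2}{h_f(x+mb)}.$$
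By (A.1) below, a single tooth has ratio $\mathcal L/(\mathcal N^\theta\mathcal J^{1-\theta/2})\le Cb^{2-\theta}$.

Now take $x=1/4$ and $u_m=\sin(2\pi mb)\psi$ for $0<m<1/(2b)$. Then $\mathcal L$, $\mathcal N^\theta$ and $\mathcal J$ are all of order $1/b$, so the ratio is of order $b^{1-\theta/2}$. As $b\to0$, single teeth underestimate $G(f)$ by an unbounded factor.

## A Appendix

Put $\alpha=\min(s',1/2)$. Distances in Lemmas A.1 and A.2 are taken modulo $1$. For every $N$,
$$|\psi^\circ_\lambda(x)|\le C_N2^{|\lambda|/2}(1+2^{|\lambda|}|x-x_\lambda|)^{-N}.$$

**Lemma A.1** *(a) If $\|g\|$ is bounded, then $\|g-P_Jg\|_\infty\le C2^{-Js'}$ and $g$ is $\alpha$-Hölder with bounded constant. The set $F$ is compact in the uniform norm, and $\|\log f\|_\infty$ is bounded on it. The functions $h_f$, $f\in F$, are bounded and uniformly equicontinuous on $\mathbb R$.*

*(b) Let $f\in F$ and $w\in\{f,1/f\}$. If $P_Je=0$, then $\int we^2\le(1+C2^{-J\alpha})\sum w(x_\lambda)e_\lambda^2$.*

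PROOF: (a) The part of $g$ at level $j$ is bounded by $C2^{-js'}$, and its derivative by $C2^{j(1-s')}$. This gives the first claim. The function $\log f$ vanishes somewhere, so it is uniformly bounded. Compactness follows from the Arzelà–Ascoli theorem and Fatou's lemma. The claim on $h_f$ follows from the continuity of translation of $f^\epsilon$ in $L^1$.

(b) The function $(\sqrt w-\sqrt{w(x_\lambda)})\psi^\circ_\lambda$ is bounded by $C2^{-j\alpha+j/2}(1+2^j|x-x_\lambda|)^{-2}$, where $j=|\lambda|$. Hence
$$\Big\|\sqrt w\,e-\sum\sqrt{w(x_\lambda)}\,e_\lambda\psi^\circ_\lambda\Big\|_2\le C\sum_{j\ge J}2^{-j\alpha}\Big(\sum_{|\lambda|=j}e_\lambda^2\Big)^{1/2}\le C2^{-J\alpha}\|e\|_2.\qquad\square$$

**Lemma A.2** *Let $\Phi\in C^\infty(\mathbb R)$, and put $\rho_\lambda=\Phi(g)_\lambda-\Phi'(g(x_\lambda))g_\lambda$. There is $c>0$ such that, uniformly over $g$ with $\|g\|+\|g\|_\infty$ bounded,*
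$$2^{j\sigma}\Big(\sum_{|\lambda|=j}|\rho_\lambda|^p\Big)^{1/p}\le C2^{-cj}.$$

PROOF: Choose $\eta>0$ with $\eta s<(1-\eta)\alpha$. Put $J=\lfloor(1-\eta)j\rfloor$, $u=g-P_Jg$ and $\Theta=\int_0^1\Phi'(P_Jg+tu)\,dt$. For $|\lambda|=j$,
$$\rho_\lambda=\langle\Phi(P_Jg),\psi^\circ_\lambda\rangle+\langle(\Theta-\Phi'(g(x_\lambda)))u,\psi^\circ_\lambda\rangle.$$
The $N$th derivative of $\Phi(P_Jg)$ is $O(2^{JN})$, while $\psi^\circ_\lambda$ has no frequency below $2^j/3$. The first term is thus $O(2^{-\eta jN})$ for every $N$, which is negligible.

By Lemma A.1, $|\Theta(x)-\Phi'(g(x_\lambda))|\le C2^{-J\alpha}(1+2^j|x-x_\lambda|)$. Let $\bar u_k$ be the supremum of $|u|$ on the $k$th dyadic interval of level $j$. For $\lambda=(j,k)$, the second term is at most
$$C_N2^{-J\alpha-j/2}\sum_{k'}(1+|k-k'|)^{-N}\bar u_{k'},$$
with cyclic distances. For large $N$, this convolution is bounded on $\ell_p$.

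Consider the part of $g$ at level $i$. Its suprema on the intervals of level $i$ have $\ell_p$ norm at most $C2^{-is'}$. Passing to intervals of level $j$ multiplies this by at most $2^{(j-i)_+/p}$. Summing over $i\ge J$ gives $\|\bar u\|_{\ell_p}\le C2^{(j-J)/p-Js'}$. The second term therefore contributes at most $C2^{(j-J)s-J\alpha}$. □

Assumption 1.2 is in force from here on. Put $T_0v=\sum_r(A_rv)(\cdot-b_r)$. If the spectrum of $v$ lies in $|\xi|\ge\xi_0$ and $\xi_0\to\infty$, then $\|(T-T_0)v\|_2=o(\|v\|_{-\nu})$.

**Lemma A.3** *Take a comb, allowing sites in $[0,1]$. Let $j\to\infty$, and let $l_m$ be integers with $2^{-j}l_m\to x_m$ and $l_m-l_{m'}-2^j(x_m-x_{m'})\to\omega_m-\omega_{m'}$. Put $v=\sum_m2^{j/2}u_m(2^j\cdot-l_m)$.*

*(a) If $W$ is bounded and continuous at the points $x_m+b_r$, then $4^{j\nu}\int W(Tv)^2\to\sum_yW(y)\|e_y\|_2^2$.*

*(b) If the sites lie in $(0,1)$, $f\in F$, and $v^\circ$ is the periodization of $v$ restricted to $[0,1]$, then $4^{j\nu}I_f(v^\circ)\to\mathcal J$.*

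PROOF: (a) Replace $T$ by $T_0$, and group the terms by the value of $y=x_m+b_r$. Up to $o(1)$ in $L^2$, the function $2^{j\nu}T_0v$ is a sum of translates of the functions $2^{j/2}e_y(2^j\cdot)$. The $e_y$ are Schwartz functions, and the centres of the translates converge to the distinct points $y$.

(b) Take $N$ and $y_0$ from Assumption 1.2(c), with $y_0>\max|b_r|$. Let $v_N$ be the $N$th primitive of $v$ in the Schwartz class, so that $\|v_N\|_2\le C2^{-jN}$. Let $\chi$ be smooth, equal to $1$ near the sites, and supported in a compact interval $K\subset(0,1)$. Put $v^\flat=\partial^N(\chi v_N)$.

In $L^2$, the function $v^\flat$ differs from both $v$ and $v^\circ$ by less than any power of $2^{-j}$. Since $I_f\le C\|\cdot\|_2^2$ on $L^2[0,1]$, it suffices to treat $v^\flat$.

On $|y|\le y_0+1$, the function $Tv^\flat$ vanishes outside $S=(K+\operatorname{supp}f^\epsilon)\cap[-y_0-1,y_0+1]$. This is a compact subset of $(y_-,y_++1)$. Part (a) with $W=\mathbb 1_S/h_f$ gives the limit $\mathcal J$ for this range.

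For $|y|>y_0+1$, integration by parts and the Cauchy–Schwarz inequality give
$$(Tv^\flat)^2(y)\le Ch_f(y)\int_0^1(\chi v_N)^2(x)\,\frac{(\partial^Nf^\epsilon)^2}{f^\epsilon}(y-x)\,dx.$$
This range contributes $O(4^{-jN})=o(4^{-j\nu})$. □

For $0<\delta\le1$, define $\mathcal J_\delta$ and $G_\delta(f)$ by replacing $h_f$ with $h_f+\delta$.

**Lemma A.4** *On $F$, the function $G$ is positive, bounded and continuous, and $G_\delta\to G$ uniformly as $\delta\to0$.*

PROOF: Put $\mathcal E=\sum_m\|u_m\|^2_{-\nu}$. Since $|\langle u_m,\psi_\lambda\rangle|\le C2^{\nu|\lambda|}\mathcal E^{1/2}$, inequality (2.3) gives
$$\mathcal L\le C\mathcal N^\theta\mathcal E^{1-\theta/2}. \tag{A.1}$$
The echo at $x_m+b_1$ expresses $u_m$ in terms of that echo and the teeth at $x_m-(b_r-b_1)$, $r\ge2$. This recursion leaves $[0,1]$ after a bounded number of steps. Therefore $\mathcal E\le C\sum_y\|e_y\|_2^2\le C\mathcal J_\delta$, and $G\le G_\delta\le C$. Positivity is clear. If $1/A\le f_1/f\le A$, then $G(f_1)\le A^3G(f)$, which gives continuity.

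Fix $\eta>0$ smaller than $1/2$ and than all gaps between the $b_r$. Remove from a comb the teeth with $x_m<\eta$ if $b_1=y_-$, and those with $x_m>1-\eta$ if $b_d=y_+$. Mark the remaining part by a prime and the removed part by a double prime.

A tooth removed on the left is the only contributor to the echo at $x_m+b_1$. The same holds on the right at $x_m+b_d$. At these points $h_f\le\rho(\eta)$, where $\rho(\eta)\to0$ as $\eta\to0$. Hence
$$\mathcal E''\le C(\rho(\eta)+\delta)\mathcal J_\delta.$$
The other echoes of the removed teeth lie in a fixed compact subset of $(y_-,y_++1)$. Consequently $(\mathcal J'_\delta)^{1/2}\le\mathcal J_\delta^{1/2}+C(\mathcal E'')^{1/2}$.

The echoes of the remaining teeth lie in a compact subset of $(y_-,y_++1)$ that depends only on $\eta$. Thus $\mathcal J'\le(1+C_\eta\delta)\mathcal J_\delta'$. By (A.1),
$$\mathcal L=\mathcal L'+\mathcal L''\le\mathcal N^\theta\{G(f)(\mathcal J')^{1-\theta/2}+C(\mathcal E'')^{1-\theta/2}\}.$$
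Divide by $\mathcal N^\theta\mathcal J_\delta^{1-\theta/2}$ and take the supremum over combs. Then let $\delta\to0$, and finally $\eta\to0$. □

The last lemma carries the main step of the upper bound.

**Lemma A.5** *Let $f\in F$ and $t>0$, and let $z$ be a sequence on $\Lambda$. Let $U$ be a set of regular indices of level at least $j_0$. Suppose that*
$$|c^\top z|\le t\{V_f(c)+|c|^2/R\}^{1/2} \tag{A.2}$$
*whenever $\lambda\in U$ and $c$ is supported in $B(\lambda)$. Then, with $o(1)\to0$ as $n\to\infty$ uniformly in $f,t,z,U$,*
$$\sum_{\lambda\in U}\frac{4^{\nu|\lambda|}z_\lambda^2}{f(x_\lambda)}\le(G(f)+o(1))\,t^{2-\theta}\,\big\|(2^{\nu|\mu|}z_\mu/f(x_\mu))_{|\mu|\ge j_0-2R}\big\|^\theta.$$

PROOF: By homogeneity, take $t=1$. Lemma 2.1 and (A.2) give $|z_{B(\lambda)}|\le C_0$ for $\lambda\in U$. Fix $\eta>0$, and then $\delta$ such that $G_\delta\le G+\eta$ on $F$. For a finite set $Q\subset\Lambda$, put
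$$W=\frac1{h_f+\delta},\qquad u_Q=\sum_{\mu\in Q}2^{\nu|\mu|}z_\mu\psi_\mu,\qquad I_Q=\int W(Tu_Q)^2.$$

*Step 1: a sparse test vector.* Let $\eta_1>0$. We claim that there is $D$ with the following property, where $Q^+$ denotes $Q$ together with its neighbours in $\mathcal G_D$. If the levels in $Q$ are high enough, there is a vector $c$ on $Q^+$ with $|c|\le C|z_Q|/\delta$ and
$$\Big\|T^*WTu_Q-\sum_\mu c_\mu2^{-\nu|\mu|}\psi_\mu\Big\|_{H^\nu}\le\eta_1|z_Q|. \tag{A.3}$$

We have $\|u_Q\|_{-\nu}\asymp|z_Q|$, and $T^*:L^2\to H^\nu$ is bounded. By Lemma A.1(a), $W$ is approximated uniformly by a function $\tilde W$ whose spectrum lies in a bounded set independent of $f$. We may therefore replace $T^*WT$ by $T_0^*\tilde WT_0$, at a cost of $\eta_1|z_Q|/2$.

At high levels, the matrix entries $2^{\nu(|\lambda|+|\mu|)}\int\tilde W\,T_0\psi_\lambda\,T_0\psi_\mu$ vanish when the levels differ by more than $2$. Otherwise they are bounded by
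$$C\delta^{-1}\sum_{r,r'}\big(1+2^{|\lambda|}|x_\lambda-x_\mu+b_r-b_{r'}|\big)^{-2}.$$
By Schur's test, the part of this matrix on the diagonal and the edges of $\mathcal G_D$ has norm at most $C/\delta$. The rest has norm at most $C/(\delta D)$. Applying the first part to $z_Q$ gives $c$, and (A.3) follows for large $D$.

*Step 2: clusters with a weak boundary carry little information.* Fix an integer $L$. Call $Q\subset\Lambda$ a *cluster* if it is connected in $\mathcal G_D$, has at most $L$ elements, and contains some $\lambda\in U$. Put $\partial Q=(Q^+\cap\Lambda)\setminus Q$. For large $n$, we have $Q^+\cap\Lambda\subset B(\lambda)$, and every $\mu\in Q^+$ satisfies $\operatorname{dist}(x_\mu,\{0,1\})>R2^{-|\mu|}$.

For such a $\mu$, put $\psi_\mu^*=\psi_\mu^\circ$ if $\mu\in\Lambda$, and $\psi^*_\mu=0$ otherwise. Multiply $\psi_\mu-\psi_\mu^*$ by a smooth cutoff that equals $1$ on $[0,1]$ and falls to $0$ over a length $2^{-|\mu|}$. The product involves only tails of $\psi$ beyond $R-1$. Its $H^\nu$ norm is therefore at most $C2^{\nu|\mu|}/R$.

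Let $\bar c$ be the restriction of $c$ to $\Lambda$. If $I_f(v)\le1$, then $\|v\|_{H^{-\nu}}\le C$ and $|\langle v,T^*WTu_Q\rangle|\le I_Q^{1/2}$. Together with (A.3) and the preceding paragraph, this gives
$$V_f(\bar c)^{1/2}\le I_Q^{1/2}+C\eta_1+o(1).$$
Pairing (A.3) with $u_Q$ gives
$$\bar c^\top z\ge I_Q-C\eta_1-C\delta^{-1}|z_{\partial Q}|.$$
The constants $C$ here do not depend on $\delta$, $D$ or $L$. Insert both bounds in (A.2), with $\eta_1$ chosen small in terms of $\eta$. For large $n$,
$$|z_{\partial Q}|\le\delta\eta_1\quad\Longrightarrow\quad I_Q\le1+\eta. \tag{A.4}$$

*Step 3: clusters behave like combs.* We claim that, for large $n$, every cluster satisfies
$$\sum_{\mu\in Q}\frac{4^{\nu|\mu|}z_\mu^2}{f(x_\mu)}\le(G(f)+2\eta)\,\big\|(2^{\nu|\mu|}z_\mu/f(x_\mu))_{\mu\in Q}\big\|^\theta\,I_Q^{1-\theta/2}. \tag{A.5}$$

Suppose that this fails along a sequence. Let $(j,l)$ be an element of $Q$ of lowest level. All levels in $Q$ lie in $[j,j+2L]$. Each position has the form $2^{-j}l+g+O(2^{-j})$, with $g$ in a fixed finite subset of $\mathcal B$.

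Group the indices by the value $g_m$ of $g$, and put $l_m=l+\lfloor2^jg_m\rfloor$. Then $u_Q=\sum_m2^{j/2}u_m(2^j\cdot-l_m)$, where the $u_m$ lie in a fixed finite-dimensional space. Inequality (A.5) is homogeneous, so we may normalize $\|u_Q\|_2=1$.

Along a subsequence, the densities $f$, the functions $u_m$, the points $2^{-j}l$ and the offsets $\lfloor2^jg_m\rfloor-2^jg_m$ all converge. The limit is a comb with sites in $[0,1]$. By Lemma A.3(a), the continuity of $G$ and the identity $\sigma\theta=\nu(2-\theta)$, it satisfies
$$\mathcal L/(\mathcal N^\theta\mathcal J_\delta^{1-\theta/2})\ge G(f)+2\eta.$$

The points $0$ and $1$ cannot both be sites. Otherwise two positions in $Q$ would be at distance $1+O(2^{-j})$, whereas all lie in $[R2^{-j-2L},1-R2^{-j-2L}]$. An arbitrarily small translation therefore moves all sites into $(0,1)$. The ratio is continuous under translation, so $G_\delta(f)\ge G(f)+2\eta$. This contradiction proves (A.5).

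*Step 4: choice of the clusters.* Let $\varrho_0\in(0,1)$ be small and let $K$ be a large integer, both chosen after $D$. Put $\varrho_{i+1}=\varrho_i^2$ and $L=\lceil C_0^2/\varrho_K^2\rceil$. For each $0\le i<K$, split $\{\mu\in\Lambda:|z_\mu|>\varrho_i\}$ into its connected components in $\mathcal G_D$.

Let $\lambda\in U$ with $|z_\lambda|>\varrho_0$, and let $Q$ be its component at stage $i$. Then $\#Q\le C_0^2/\varrho_i^2$. Indeed, a larger component would contain a connected set of $\lfloor C_0^2/\varrho_i^2\rfloor+1$ elements through $\lambda$. For large $n$ that set lies in $B(\lambda)$, which contradicts $|z_{B(\lambda)}|\le C_0$. So $Q$ is a cluster.

The entries on $\partial Q$ are at most $\varrho_i$ in absolute value, and $\#\partial Q\le CDC_0^2/\varrho_i^2$. Hence
$$|z_{\partial Q}|^2\le\sum_{\mu\in B(\lambda)}z_\mu^2\,\mathbb 1\{\varrho_{i+1}<|z_\mu|\le\varrho_i\}+CDC_0^2\varrho_0^2.$$
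Over all $i$, the sums on the right add up to at most $C_0^2$. They thus exceed $C_0^2/\sqrt K$ for at most $\sqrt K$ stages. For suitable $\varrho_0$ and $K$, (A.4) gives $I_Q\le1+\eta$ at all the other stages.

At each stage, sum (A.5) over the components that are clusters with $I_Q\le1+\eta$, and use (2.2). Then average over the stages. If $X$ denotes the norm in the statement of the lemma, this gives
$$(1-K^{-1/2})\sum_{\lambda\in U,\ |z_\lambda|>\varrho_0}\frac{4^{\nu|\lambda|}z_\lambda^2}{f(x_\lambda)}\le(G(f)+2\eta)(1+\eta)X^\theta.$$
By (2.3), the other indices in $U$ contribute at most $C\varrho_0^{2-\theta}X^\theta$. Since $\eta$, $\varrho_0$ and $1/K$ can be taken arbitrarily small, the lemma follows. □
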